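\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\DPLLTh{\textsf{DPLL}($\mathcal T$)}
\newcommand\LKac{\textsf{LK}$^{ac}$($\mathcal T$)}
\newcommand\LKp{\textsf{LK}$^{p}$($\mathcal T$)}
\newcommand\non[1]{{#1}^{\perp}}
\newcommand\Pool{\mathcal Y}
\newcommand\Masks{\mathcal Z}

\begin{document}
\title{\DPLLTh\ with learning has no polynomial cut-free simulation,\\
even modulo associativity and commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we show that cuts are needed to simulate \DPLLTh\ with clause
learning in sequent calculus with polynomial overhead. Farooque, Lengrand and
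Mahboubi~\cite{FLM} gave an encoding that uses them. The underlying question,
whether cut-free proofs with shared sub-proofs polynomially simulate
resolution, goes back to Cook and Reckhow~\cite{CR}. It has several readings,
depending on how a clause may be decomposed.

In the most rigid reading, a clause is broken into its literals in one step.
Papamakarios~\cite{Pap} proved a superpolynomial separation there, but his
examples become easy when their clauses are suitably bracketed.

In the flexible reading, clauses are sets. There Arai proved polynomial
simulations of regular resolution and of resolution on input clauses of bounded
size~\cite{Arai00}, and her preprint~\cite{Arai98} gives a quasi-polynomial
simulation in general.

We prove that no polynomial simulation exists in the flexible reading. Our
lower bound allows the proof to share sub-proofs, and to split a clause into any
two disjoint parts each time it uses it. The hard instances are propositional,
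so the result holds for every consistent theory~$\mathcal T$.

The instances are built by the probabilistic method, and the bound is only
superpolynomial. The exact cost of the simulation remains open.
\end{abstract}

\tableofcontents

\newpage
\section{Clause sets that are easy for \DPLLTh\ with learning}

In this section we define the cut-free calculus, build the clause sets that will
be hard for it, and refute them by resolution.

The encodings of~\cite{FLM} simulate the decisions of \DPLLTh~\cite{NOT} by
analytic cuts, and its backjumps and learnt lemmas by cuts on clauses. They graft
one partial proof onto several leaves at once, which is a form of sharing. They
also have to bridge a difference of syntax, since \DPLLTh\ treats clauses modulo
associativity and commutativity whereas a sequent calculus works on trees. One
may therefore hope that a calculus with both sharing and flexible clauses needs
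no cuts. Positive results support this hope: with sharing, cut-free proofs
polynomially simulate resolution on biconditionals~\cite{Urq}, and in the two
cases treated in~\cite{Arai00}.

We show that it fails in general. For every $c$ and infinitely many $n$, we give
a clause set with a resolution refutation of size at most $n^{15}$ and no
cut-free proof of size at most $n^c$ (Theorem~\ref{th:main}).

\subsection{Preliminaries: System \LKac\ and resolution}

We write $\non l$ for the negation of a literal $l$. The theory $\mathcal T$ is
any consistent theory. The atoms of our clause sets are propositional variables
that $\mathcal T$ does not constrain.

\begin{definition}[The system \LKac]
A \emph{clause} is a finite set of literals, written as a disjunction. A
\emph{sequent} is a finite set $\Gamma$ of clauses, and asserts that $\Gamma$ is
unsatisfiable. A \emph{proof} of $\phi$ is a list of sequents that ends with
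$\phi$, in which each sequent follows from earlier ones by a rule of
Figure~\ref{fig:rules}. A sequent may be used any number of times. The
\emph{size} of a proof is its number of sequents.
\end{definition}

\begin{figure}[h!]
\[
\begin{array}{|c|}
\hline\\[-6pt]
\dfrac{}{\Gamma\vdash}\ \textit{Close}\quad
\text{if $\bot\in\Gamma$ or the unit clauses of $\Gamma$ are
$\mathcal T$-inconsistent}\\[14pt]
\dfrac{\Gamma'\vdash}{\Gamma\vdash}\ \textit{Weaken}\quad
\text{if $\Gamma'\subseteq\Gamma$}\\[14pt]
\dfrac{\Gamma,D_1\vdash\qquad\Gamma,D_2\vdash}{\Gamma\vdash}\ \textit{Or}\quad
\text{if $D_1,D_2$ are non-empty and partition a clause $D\in\Gamma$}\\[12pt]
\hline
\end{array}
\]
\caption{System \LKac}\label{fig:rules}
\end{figure}

\begin{remark}\label{rem:contains}
Erasing brackets turns a cut-free sequent refutation of a clause set into a proof
in \LKac, with a linear increase in size. This holds however the literals of each
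clause are ordered and bracketed, even if every bracketing is supplied. It covers
the cut-free proofs of the focused system \LKp\ of~\cite{FLM} on encoded clause
sets, whatever the polarities of the literals: move the right-hand formulae to the
left, negated. Arai's calculus GCNF splits one literal off several clauses at
once, which amounts to one \textit{Or} per clause and some weakenings.
\end{remark}

It is convenient to describe resolution by the assignments that falsify its
clauses.

\begin{definition}[Resolution]
A \emph{record} is a consistent set of literals. A \emph{resolution refutation} of
$\phi$ is a list of records that ends with $\emptyset$, in which every record
$\rho$ has one of three properties: it falsifies a clause of $\phi$; it includes
an earlier record; or, for some atom $x$, each of $\rho\cup\{x\}$ and
$\rho\cup\{\non x\}$ includes an earlier record. Its \emph{size} is its length.
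\end{definition}

Read from the end, a refutation is a strategy that asks for values of atoms,
forgets some answers, and stops at a falsified clause.

\begin{remark}\label{rem:widen}
Read bottom-up, \LKac\ can shorten a clause or discard it, but cannot enlarge it.
If it could, it would simulate resolution polynomially. Represent $\rho$ by its
positive literals together with the clauses of $\phi$, from which the literals $x$
with $\non x\in\rho$ are deleted. To ask about $x$, split $x$ off every clause; to
forget $\non x$, put $x$ back. Our lower bound must therefore use the fact that
deletion is irreversible.
\end{remark}

\subsection{The clause sets}

Fix an integer $c\geq1$ and define the following constants, in this order:
\[
\begin{gathered}
h=2c+1,\qquad p=6h,\qquad g=25ph+1,\qquad k=g+5h,\qquad
K=k\left(\tbinom{4h}{h}+2\right),\\
d=25hK(K+1),\qquad r=pd,\qquad h'=2rh,\qquad J=(K+3)h'.
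\end{gathered}
\]
Let $q$ be an integer that is sufficiently large in terms of $c$, and put
\[m=q^d,\qquad n=q^r=m^p.\]
Asymptotic notation refers to $q\to\infty$, with hidden constants depending on $c$.

\begin{definition}[Nodes, blocks and switches]
We use a rooted tree whose leaves have depth $K$. Each inner node $a$ has the
children $(a,\beta,i,j)$, where $\beta\in\{0,1\}^p$, $1\le i\le p$ and
$1\le j\le J$. The number $M$ of nodes is a constant. The nodes \emph{below} $a$
are $a$ and its descendants.

Each inner node $a$ has $p$ \emph{blocks} $B_{a,1},\ldots,B_{a,p}$ of $m$ fresh
atoms each. The union of all blocks is the \emph{pool} $\Pool$, of size
$\Theta(m)$. The root \emph{uses} no block. The node $(a,\beta,i,j)$ uses its
\emph{new block} $B_{a,i}$ with \emph{sign} $\beta_i$, and it uses the blocks that
$a$ uses with the same signs as $a$. If $y$ lies in a block that $a$ uses, then
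$y^a$ is the literal $y$ for sign~$1$ and $\non y$ for sign~$0$.

A \emph{switch} of a node $a$ is a pair $(a,\beta)$ with $\beta\in\{0,1\}^p$. Its
\emph{children} are the nodes $(a,\beta,i,j)$; it has none if $a$ is a leaf. Each
switch has $n^2$ \emph{copies}. A copy $\sigma$ has an atom $\alpha_\sigma$, and an
atom $\omega_{\sigma,a'}$ for each child $a'$ of the switch.
\end{definition}

\begin{lemma}[Masks]\label{lem:masks}
There is an indexed family $\Masks$ of $n^3$ subsets of $\Pool$, called
\emph{masks}, such that every set $Y$ of at most $2r$ pool atoms is included in a
fraction between $\frac12q^{-|Y|}$ and $2q^{-|Y|}$ of them.
\end{lemma}
\begin{proof}
Put each atom in each mask independently with probability $1/q$. The expected
number of masks including $Y$ is at least $n$. By Chernoff's bound, $Y$ fails with
probability $e^{-\Omega(n)}$, and there are $n^{O(1)}$ sets $Y$.
\end{proof}

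Fix such a family. Let $X(a,Z)$ be the set of atoms of the mask $Z$ that lie in
blocks used by $a$.

\begin{definition}[Selectors and wires]
The \emph{selectors} are atoms $s_{a,Z}$, $s_x$ and $s_\sigma$, for all nodes $a$,
masks $Z$, pool atoms $x$ and copies $\sigma$. A \emph{wire} from a literal $l$ to
a literal $l'$, \emph{guarded} by a set $G$ of selectors, has three fresh atoms
$e,z,z'$ and consists of the clauses
\[
e\vee\bigvee_{s\in G}\non s,\qquad \non l\vee z,\qquad
\non z\vee\non e\vee z',\qquad \non{z'}\vee l'.
\]
The third one is its \emph{middle clause}.
\end{definition}

\begin{definition}[The clause set $\phi_{c,q}$]\leavevmode
\begin{itemize}
\item Selection: the clauses $\bigvee_Z s_{a,Z}$ for each node $a$,
$\bigvee_{x\in B}s_x$ for each block $B$, and $\bigvee_\sigma s_\sigma$ over the
copies of each switch.
\item Start: $\non{s_\sigma}\vee\alpha_\sigma$, for each copy $\sigma$ of a switch
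of the root.
\item Choice: $\non{\alpha_\sigma}\vee\bigvee_{a'}\omega_{\sigma,a'}$, for each
copy $\sigma$ of a switch of an inner node.
\item Link: a wire from $\omega_{\sigma,a}$ to $\alpha_{\sigma'}$ guarded by
$\{s_\sigma,s_{\sigma'}\}$, for each atom $\omega_{\sigma,a}$ and each copy
$\sigma'$ of a switch of $a$.
\item Fill: a wire from $\alpha_\sigma$ to $y^{a'}$ guarded by
$\{s_\sigma,s_{a,Z},s_{a',Z'},s_x\}$, for each node $a'=(a,\beta,i,j)$, copy
$\sigma$ of $(a',0^p)$, masks $Z,Z'$, atom $x\in B_{a,i}$, and atom
$y\in X(a',Z')\setminus(X(a,Z)\cup\{x\})$.
\item Leaf: for each leaf $u$ and mask $Z$, the clause
\[L(u,Z)=\non{s_{u,Z}}\vee\bigvee_{y\in X(u,Z)}\non{(y^u)}.\]
Its first literal is its \emph{tag}.
\end{itemize}
\end{definition}

The total size of $\phi_{c,q}$ is $O(n^9)$. As in the coloured local search
principle of~\cite{KST}, the refutation carries a long conjunction along a path.
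Here, part of each conjunction is inherited from the previous one, and one of its
literals is obtained by a case split.

\subsection{Refutation}

\begin{lemma}\label{lem:res}
The set $\phi_{c,q}$ has a resolution refutation of size at most $n^{15}$.
\end{lemma}
\begin{proof}
To \emph{consult} a clause, ask about its unrecorded atoms in order until a true
literal is found, then forget the false literals just found. If there is no true
literal, the clause is falsified. If the guard of a wire from $l$ to $l'$ and the
literal $l$ are recorded, consulting the four clauses of the wire yields $l'$.

The strategy descends the tree. At a node $a$ its record consists of a selector
$s_{a,Z}$, the literals $y^a$ for $y\in X(a,Z)$ and, unless $a$ is the root, a pair
$s_\sigma,\omega_{\sigma,a}$. At the root, one selection clause gives such a
record. At a leaf, the record falsifies a leaf clause. At an inner node $a$:
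\begin{enumerate}
\item Find $s_{x_i}$ with $x_i\in B_{a,i}$ for each $i\le p$, and ask for the
values $\beta$ of $x_1,\ldots,x_p$.
\item Find $s_{\sigma'}$ for a copy $\sigma'$ of $(a,\beta)$. Obtain
$\alpha_{\sigma'}$ from a start clause or a link wire. The choice clause then
gives $\omega_{\sigma',a'}$ for some $a'=(a,\beta,i,j)$.
\item Find $s_{a',Z'}$, and $s_{\sigma''}$ for a copy $\sigma''$ of $(a',0^p)$.
Obtain $\alpha_{\sigma''}$ from a link wire.
\item Go through the atoms $y\in X(a',Z')$ in order. If
$y\in X(a,Z)\cup\{x_i\}$, then $y^{a'}$ is already recorded. Otherwise obtain it
from a fill wire, and forget the three atoms of that wire.
\item Forget everything except the record required at $a'$.
\end{enumerate}
Every stage is determined by $O(1)$ bits, at most two masks, at most three copies,
the tuple $(x_1,\ldots,x_p)$ and one pool atom. While a selection clause is being
consulted, the position in it takes the place of the value sought. So there are
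$O(n^6\cdot n^6\cdot n\cdot m)\le n^{15}$ records.
\end{proof}

\newpage
\section{A lower bound in \LKac}

In this section we show that $\phi_{c,q}$ has no proof of size at most $n^c$.
Assume that $\Pi$ is such a proof, with its unused sequents removed.

The obstacle for $\Pi$ lies in the atoms $x_i$ on which the refutation splits; we
call them pivots. We follow a path through $\Pi$ along which no pivot ever becomes
a unit clause. The proof is too small to remember where many pivots are, so it has
to delete large sets of atoms around them from the leaf clauses. It can keep such a
shortened clause only while it remembers masks that cover the deleted atoms. It
remembers few masks at a time, and a set-pair inequality shows that they do not
suffice for $K$ levels.

Two ingredients are familiar. Hiding the relevant atoms among many copies is the
relativisation method, as used in~\cite{AMO}. The alternative between many disjoint
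small clauses and a small cover is the one used in~\cite{SBI}.

\subsection{Preliminaries: a random restriction}

\begin{definition}[Fragments]
Every clause in $\Pi$ is a non-empty subclause of a clause of $\phi_{c,q}$. Those
that are not in $\phi_{c,q}$ are \emph{fragments}; there are at most $2n^c$ of them.

A subclause $D$ of $L(u,Z)$, possibly $L(u,Z)$ itself, is \emph{tagged} if it
contains the tag and some pool literal. We then write $E(D)$ for the set of atoms
of $X(u,Z)$ that do not occur in $D$. A fragment is \emph{bare} if it consists of
two or more pool literals. It is \emph{plain} if it is neither tagged nor bare.
\end{definition}

\begin{definition}[Random selection]
Choose independently a uniform \emph{pivot} in each block and a uniform
\emph{selected} copy of each switch. Then choose, independently for each node $a$,
a uniform mask $Z_a$ among those that contain the pivots of all blocks used by $a$.
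The selectors of these pivots, copies and masks are true, and the others are false.
A wire is \emph{selected} if its whole guard is true. The \emph{selected} leaf
clauses are the clauses $L(u,Z_u)$.

Put $X_a=X(a,Z_a)$, and $X_A=\bigcup_{a\in A}X_a$ for a set $A$ of nodes. A pool
atom is \emph{inside} if it lies in some $X_a$, and \emph{outside} otherwise. Pivots
are inside. For $U\subseteq\Pool$, let $U^\circ$ be $U$ without the pivots.
\end{definition}

Given the pivots, the masks $Z_a$ are independent. By Lemma~\ref{lem:masks} and
$K\le r$, the conditional law of $Z_a$ is at most $2q^K$ times the uniform law, and
\begin{equation}\label{eq:spread}
\Pr[\,Y\subseteq X_a\mid\text{pivots}\,]\le4q^{-|Y|}
\quad\text{for every set $Y$ of at most $r$ non-pivot atoms.}
\end{equation}

\begin{definition}[Owned and shared atoms]
A non-pivot atom is \emph{born} at a node $a'$ with parent $a$ if it lies in
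$X_{a'}\setminus X_a$. It is \emph{owned} by $a'$ if it is born there and nowhere
else; $y^{a'}$ is then an \emph{owned literal}. An atom born at several nodes is
\emph{shared}.
\end{definition}

\begin{remark}\label{rem:owner}
The selected fill wires correspond to the pairs $(a',y)$ with $y$ born at $a'$. A
non-pivot atom of $X_w$ is born somewhere on the path from the root to $w$. So if it
is owned, then $w$ is below its owner.
\end{remark}

\begin{definition}[Fixed atoms and sentinels]
The \emph{sources} are the copies of switches and the pool atoms. Selected copies
and inside atoms are \emph{free}. We now \emph{fix} the following atoms, besides the
selectors.
\begin{itemize}
\item Independently, each outside atom gets a uniform value. The atoms of each
unselected copy get an assignment that is uniform among those satisfying its choice
clause, if it has one.
\item The atom $e$ of a wire is true if and only if the wire is selected.
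\item In an unselected wire from $l$ to $l'$, the atom $z$ is false if and only if
$l$ is fixed to false, and $z'$ is true if and only if $l'$ is fixed to true.
\end{itemize}
Every clause of an unselected wire then has a fixed true literal.

Finally, for each leaf $u$, draw $\lceil m^{1/2}\rceil$ independent \emph{sentinels}
$(u,Z,y)$, with $(Z,y)$ uniform in $\Masks\times\Pool$. A sentinel is
\emph{effective} if $y\in X(u,Z)$, $y$ is outside, and $\non{(y^u)}$ is true. We call
$\non{(y^u)}$ a \emph{sentinel literal} of $L(u,Z)$ in that case.
\end{definition}

\begin{definition}[Alive sequents]
A fragment is \emph{forbidden} in each of the following cases.
\begin{itemize}
\item It is plain, and all its literals are fixed to false.
\item It consists of two literals of an unselected middle clause, at least one of
$\non z,z'$ is true, and it contains no true literal among $\non z,z'$.
\item It is tagged, and it lacks a sentinel literal of its leaf clause.
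\end{itemize}
A sequent is \emph{alive} if it contains no forbidden fragment.
\end{definition}

\subsection{What an alive sequent remembers}

Put $\theta=\lceil\log^2n\rceil$. The sets defined next depend only on the sequent,
and not on the random choices.

\begin{definition}[Data of a sequent]
If a plain fragment contains an atom of a source, its \emph{scope} is that source. If
it contains the atom $z$ or $z'$ of a wire from $l$ to $l'$, its scope is the pair of
sources of $l$ and $l'$. Other fragments have no scope. The fragments
$\non z\vee\non e$ and $\non{z'}$ are \emph{denials}.

Let $\Gamma$ be a sequent and $y\in\Pool$. Let $N^-(y)$ be the set of copies $\sigma$
such that $\Gamma$ contains a denial with scope $\{\sigma,y\}$. Define $N^+(y)$ in the
same way from the fragments that are not denials.
\begin{itemize}
\item $W_\Gamma$ is the set of pool atoms that occur in unit clauses of $\Gamma$.
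\item $R_\Gamma=W_\Gamma\cup\{y:|N^-(y)|\ge2\theta\}$.
\item Among the scopes in $\Gamma$ that consist of copies only, fix a maximal family
of pairwise disjoint ones. Then $\Lambda_\Gamma$ is the union of that family and of
all the sets $N^-(y)$ and $N^+(y)$ that have fewer than $2\theta$ elements.
\item $E_\Gamma(u,Z)$ is the union of the sets $E(D)$ over the tagged
$D\subseteq L(u,Z)$ in $\Gamma$.
\item $f_u(y)$ is the fraction of masks $Z$ with $y\in E_\Gamma(u,Z)$, and $P_\Gamma$
is the set of atoms $y$ with $f_u(y)\ge m^{-0.2}$ for some leaf $u$.
\end{itemize}
\end{definition}

\begin{lemma}[Alive sequents]\label{lem:alive}
With probability $1-o(1)$, every alive sequent $\Gamma$ of $\Pi$ has these properties.
\begin{itemize}
\item[\rm(A1)] $\Lambda_\Gamma$ contains fewer than $h$ selected copies.
\item[\rm(A2)] $R_\Gamma$ has fewer than $\theta$ outside atoms, and
$|N^+(y)|<2\theta$ for every inside atom $y$.
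\item[\rm(A3)] $P_\Gamma$ has at most $Mm^{0.8}$ outside atoms.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\Gamma$, and condition on the pivots, the masks $Z_a$ and the selected copies.

Consider a plain fragment whose scope has no free source. It is forbidden with
probability $\Omega(1)$, by an event that depends only on the sources in its scope:
\begin{itemize}
\item A literal of a source, or a proper subclause of a choice clause, is falsified by
some permitted assignment of that source.
\item A wire between non-free sources is unselected, and $z,z'$ take the values of
$l,l'$. A fragment without $e$ is falsified by some pair of values. The fragment
$\non z\vee\non e$ is forbidden if both are true, and $\non e\vee z'$ is forbidden if
both are false.
\end{itemize}
If only the source of $l'$ is free, the wire is unselected and $z'$ is false. Each
fragment that contains $z$ or $z'$ and is not a denial is then still forbidden for
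some value of $l$.

Suppose that $\Gamma$ contains $\theta$ fragments of these kinds that share no
non-free source. Then it is alive with probability
$e^{-\Omega(\theta)}=n^{-\omega(1)}$. There are only $O(1)$ selected copies. So such
fragments can be chosen greedily if (A2) fails, or if the maximal family in the
definition of $\Lambda_\Gamma$ has at least $2\theta$ members.

If that family is smaller, then $|\Lambda_\Gamma|\le4\theta+4\theta|\Pool|\le n$.
Without the conditioning, a given set of at most $n$ copies contains $h$ selected
copies with probability $O(n^{-h})$.

For (A3), restore the conditioning and suppose that
$\sum_{y\text{ outside}}f_u(y)\ge m^{0.6}$ for some leaf $u$. By Chernoff's bound, the
atoms with $\non{(y^u)}$ true contribute at least $m^{0.6}/4$ to this sum, except with
probability $n^{-\omega(1)}$. Each sentinel $(u,Z,y)$ is then effective, with
$y\in E_\Gamma(u,Z)$, with probability $\Omega(m^{-0.4})$. Such a sentinel forbids a
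fragment of $\Gamma$, so $\Gamma$ is alive with probability $e^{-\Omega(m^{0.1})}$. If
instead all these sums are less than $m^{0.6}$, then (A3) holds.

A union bound over the at most $n^c$ sequents completes the proof.
\end{proof}

\begin{definition}[Contexts, heavy nodes and exceptional leaves]
A \emph{context} is a pair $(\Gamma,E(D))$, where $\Gamma$ is a sequent of $\Pi$ and
$D\in\Gamma$ is tagged, or a pair $(\Gamma,\emptyset)$. There are $O(n^{2c})$ contexts.
Given a context $(\Gamma,E)$ and a set $A$ of nodes, an \emph{$A$-set} is a Boolean
combination of the blocks, of $W_\Gamma,R_\Gamma,P_\Gamma,E$, and of the sets $X_w$
with $w\in A$.

A node $w$ is \emph{heavy} for $U\subseteq\Pool$ if $|U\cap X_w|\ge|U|/(2M)$. A leaf
$u$ is \emph{exceptional} for $\Gamma$ if
$|E_\Gamma(u,Z_u)\setminus P_\Gamma|>m^{0.9}$.

A leaf $u$ \emph{explains} a bare fragment if that fragment is included in
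$L(u,Z_u)$. A sentinel $(u,Z,y)$ explains it if it is included in $L(u,Z)$ and $y$
occurs in it.
\end{definition}

\begin{lemma}[Generic masks]\label{lem:generic}
With probability $1-o(1)$, the following hold in every context $(\Gamma,E)$.
\begin{itemize}
\item[\rm(G1)] There is no sequence $(A_i,U_i,w_i)_{1\le i\le h}$ in which $U_i$ is an
$A_i$-set with $|U_i^\circ|\ge\theta$, the node $w_i\notin A_i$ is heavy for
$U_i^\circ$, and $A_i\cup\{w_i\}\subseteq A_{i+1}$ for $i<h$.
\item[\rm(G2)] If $U$ is an $A$-set with $|U^\circ|\le2\theta$, then $U^\circ$ meets
$X_w$ for fewer than $h'$ nodes $w\notin A$.
\item[\rm(G3)] If $|A|\le h(K+1)$, then every $A$-set of size at most $m^{0.96}$
contains fewer than $g$ pivots.
\item[\rm(G4)] Fewer than $h'$ leaves are exceptional for $\Gamma$.
\item[\rm(G5)] If a set of leaves and sentinels explains all the bare fragments of
$\Gamma$ that have a non-pivot atom, then fewer than $h'$ of its members already do so.
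\end{itemize}
\end{lemma}
\begin{proof}
There are only $O(1)$ choices of sets of nodes and of Boolean expressions. As
$h=2c+1$, it is enough to bound by $O(n^{-h})$ the probability of each failure, for a
fixed context and fixed choices. Note that $q^{-h'/2}=n^{-h}$. Except in (G3), we
condition on the pivots.
\begin{itemize}
\item[(G1)] Condition on the masks of $A_i$, and let $N=|U_i^\circ|\ge\theta$.
By~\eqref{eq:spread}, the expected number of $r$-element subsets of
$U_i^\circ\cap X_{w_i}$ is at most $4\binom Nr/n$. If $w_i$ is heavy, there are
$\Omega(N^r)$ of them. So $w_i$ is heavy with probability $O(1/n)$. The events for
smaller $i$ are determined by the masks of $A_i$, so the $h$ bounds multiply.
\item[(G2)] Given the masks of $A$, the other sets $X_w$ meet $U^\circ$
independently, each with probability at most $8\theta/q\le q^{-1/2}$.
\item[(G3)] If the masks of $A$ were uniform and independent of the pivots, the
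probability of failure would be $O(m^{-0.04g})$. Their true joint law with the pivots
is larger by a factor of at most $(2q^K)^{h(K+1)}=O(m^{0.04})$. This gives
$O(m^{-0.04(g-1)})=O(n^{-h})$.
\item[(G4)] For a uniform mask $Z$, the expected size of
$E_\Gamma(u,Z)\setminus P_\Gamma$ is $\sum_{y\notin P_\Gamma}f_u(y)=O(m^{0.8})$. So the
leaves are exceptional independently, each with probability $O(q^Km^{-0.1})\le1/q$.
\item[(G5)] Let $D$ be a bare fragment with a non-pivot atom. A given leaf explains $D$
with probability at most $4/q$. A given sentinel explains it with probability at most
$r/m$ if $|D|\le r$, and at most $2/n$ otherwise. Over all leaves and sentinels, these
bounds add up to $O(1/q+m^{-1/2})\le q^{-1/2}$.

Order the fragments. If (G5) fails, there is a sequence of $h'$ distinct leaves and
sentinels, each of which explains the first such fragment left unexplained by its
predecessors. That fragment is determined by the predecessors, and the $h'$ members are
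independent. Summing over sequences gives probability at most $q^{-h'/2}$.\qedhere
\end{itemize}
\end{proof}

From now on we fix an outcome for which both lemmas hold.

\begin{definition}[Marked, touched and locked]
Let $\Gamma$ be a sequent.
\begin{itemize}
\item A node is \emph{marked} if the selected copy of one of its switches lies in
$\Lambda_\Gamma$.
\item A switch with selected copy $\sigma$ is \emph{touched} if a fragment in $\Gamma$
contains an atom $\omega_{\sigma,a}$, or contains the atom $z$ or $z'$ of a selected
wire from an atom $\omega_{\sigma,a}$.
\item An owned or shared atom $y$ is \emph{locked} if $y\in W_\Gamma$, or if a fragment
in $\Gamma$ contains the atom $z$ or $z'$ of a selected fill wire for $y$.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:marked}
Every scope in $\Gamma$ that consists of copies meets $\Lambda_\Gamma$. Hence a node is
marked as soon as a fragment contains $\alpha_\sigma$ for a selected copy $\sigma$ of one
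of its switches. Likewise, a touched switch has its selected copy in $\Lambda_\Gamma$ or
has a marked child. By (A1), an alive sequent has fewer than $h$ marked nodes and fewer
than $2h$ touched switches.
\end{remark}

\begin{lemma}[Support]\label{lem:support}
For each alive sequent $\Gamma$ of $\Pi$ there is a set $S_\Gamma$ of fewer than $3h$
nodes that contains the marked nodes and has the following properties, where
$Q_\Gamma=R_\Gamma^\circ\setminus X_{S_\Gamma}$.
\begin{itemize}
\item[\rm(S1)] Every locked atom lies in $X_{S_\Gamma}\cup Q_\Gamma$, and $Q_\Gamma$ meets
$X_w$ for fewer than $h'$ nodes $w$.
\item[\rm(S2)] If the leaf $u$ is not exceptional, then
$|E_\Gamma(u,Z_u)\setminus X_{S_\Gamma}|\le3m^{0.9}$.
\end{itemize}
\end{lemma}
\begin{proof}
Start with $A=\emptyset$. While $R_\Gamma^\circ\setminus X_A$ has at least $2\theta$
elements, at least half of them are inside by (A2). Some $w\notin A$ is then heavy for
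this set, and we add it to $A$. By (G1), the process stops with $|A|<h$. In the same way,
(A3) and (G1) give a set $A'$ of fewer than $h$ nodes with
$|P_\Gamma^\circ\setminus X_{A'}|<m^{0.9}$. Let $S_\Gamma$ consist of $A$, $A'$ and the
marked nodes. This gives (S2), and (G2) gives the second part of (S1).

Let $y\notin R_\Gamma$ be locked. Then a fragment of a selected fill wire to $y^a$ puts the
selected copy of $(a,0^p)$ in $N^-(y)$ or $N^+(y)$. Both sets have fewer than $2\theta$
elements, the second by (A2). So $a$ is marked, and $y\in X_a\subseteq X_{S_\Gamma}$.
\end{proof}

The next lemma says that, on most levels, the owned atoms cannot all be accounted for by
unit clauses and a small deletion.

\begin{lemma}[Large deletions]\label{lem:large}
Let $(\Gamma,E)$ be a context in which $W_\Gamma$ contains no pivot. Let
$a_0,\ldots,a_K=u$ be the path from the root to a leaf, and let $B_t$ be the new block of
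$a_t$. Then fewer than $g+h$ levels $t\geq1$ satisfy both of the following:
\begin{itemize}
\item every atom of $X_u\cap B_t$ owned by $a_t$ lies in $E\cup W_\Gamma$;
\item $|E\cap B_t|\le m^{0.95}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $I$ be the set of these levels. We grow a set $A$ of nodes that is closed under taking
parents, starting from $\{a_0,\ldots,a_K\}$. Call $t$ \emph{spoilt} if $A$ contains a child
of $a_{t-1}$ other than $a_t$, and put
\[
V_t=\bigl(B_t\setminus(E\cup W_\Gamma)\bigr)\cap
\bigcap\{X_w: w\in A,\ w\text{ below }a_t\}.
\]
Let $t\in I$ be unspoilt and $y\in V_t^\circ$. Then $y$ lies in $X_u$ and is born at $a_t$.
Since $t\in I$, it is not owned by $a_t$, so it is also born at some $w\neq a_t$. We have
$w\notin A$. Indeed, a node of $A$ that uses $B_t$ is below $a_t$; if it is not $a_t$, then
its parent $w'$ is in $A$ and below $a_t$, so that $y\in X_{w'}$.

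Thus the sets $X_w$ with $w\notin A$ cover $V_t^\circ$. If $|V_t^\circ|\ge\theta$, choose
such a $w$ that is heavy for $V_t^\circ$, and add it to $A$ together with its ancestors.
Repeat this as long as some unspoilt $t\in I$ has $|V_t^\circ|\ge\theta$. By (G1) there are
fewer than $h$ additions. Each spoils at most one level, and at the end $|A|\le h(K+1)$.

Let $U$ be the union of the sets $V_t\cup(E\cap B_t)$ over the unspoilt $t\in I$. It is an
$A$-set of size at most $K(\theta+m^{0.95})\le m^{0.96}$. It contains the pivot of each of
these blocks $B_t$, because this pivot is not in $W_\Gamma$ and lies in $X_w$ for all $w$
below $a_t$. By (G3), fewer than $g$ levels of $I$ are unspoilt.
\end{proof}

\subsection{Walking through the proof}

We now give values to the remaining atoms, except the pivots. These values change as we
move from a conclusion to one of its premisses.

\begin{definition}[States]
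A \emph{state} consists of a set of \emph{active} nodes that contains the root, a bit
$\mathrm{sg}(B)$ for each block $B$, and a value for each owned or shared atom. It extends
the fixed values as follows.
\begin{itemize}
\item If $\sigma$ is the selected copy of a switch of $a$, then $\alpha_\sigma$ is true if
and only if $a$ is active, and $\omega_{\sigma,a'}$ is true if and only if $a'$ is active.
\item In a selected wire from $l$ to $l'$, both $z$ and $z'$ have the value of $l'$.
\end{itemize}
Pivots have no value. A switch of an inner node $a$ is \emph{pending} if $a$ is active and
the switch has no active child.
\end{definition}

\begin{definition}[Correspondence between states and sequents]
A state \emph{fits} a sequent $\Gamma$ of $\Pi$ if $\Gamma$ is alive and the following hold.
\begin{itemize}
\item[(I1)] Every plain fragment in $\Gamma$ has a true literal. Every bare fragment in
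$\Gamma$ is explained by an effective sentinel, or else is explained by a leaf and contains
the negation of a false owned literal.
\item[(I2)] If $a$ is active, then each block $B$ used by $a$ has sign $\mathrm{sg}(B)$ in
$a$, and $y^a$ is true for every $y$ born at $a$.
\item[(I3)] Call a shared atom of a block $B$ \emph{irregular} if its value is not
$\mathrm{sg}(B)$. For each $B$, the irregular atoms of $B$ meet $X_w$ for fewer than $h'$
nodes $w$.
\item[(I4)] No switch has two active children, and no touched switch is pending.
\end{itemize}
The state is \emph{tidy} for $\Gamma$ if two further conditions hold. Every active node
other than the root is marked or is the child of a touched switch. Every true owned literal
has an active owner or a locked atom.
\end{definition}

A state that fits $\Gamma$ also fits every sequent of $\Pi$ included in $\Gamma$.

\begin{lemma}[Tidying]\label{lem:tidy}
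A state that fits $\Gamma$ can be made tidy, and kept fitting, by deactivating nodes and
making owned literals false. In a tidy state that fits $\Gamma$, at most $3h$ nodes are
active. Moreover, each true owned literal has an active or marked owner, or has its atom in
$W_\Gamma$.
\end{lemma}
\begin{proof}
Deactivate the nodes that violate tidiness, and then make false the owned literals that
violate it. By Remark~\ref{rem:marked} and the definitions of touched and locked, no atom of
a plain fragment in $\Gamma$ changes its value. False owned literals stay false, and touched
switches keep their active children. So (I1)--(I4) are preserved. The bound $3h$ follows
from Remark~\ref{rem:marked} and (I4).

Let $y^a$ be a true owned literal with $a$ inactive and $y\notin W_\Gamma$. Since $y$ is
locked, some fragment in $\Gamma$ contains $z$ or $z'$ from the only selected fill wire for
$y$. The atoms $e,z,z'$ of that wire are true, so by (I1) the fragment is not a denial. Thus
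the selected copy of $(a,0^p)$ lies in $N^+(y)$, and $a$ is marked by (A2).
\end{proof}

\begin{lemma}[Activation]\label{lem:activate}
Assume that a tidy state fits $\Gamma$ and that the switch $(a,\beta)$ is pending. Then we can
activate one child $a'$ of this switch, and adjust the state, in such a way that:
\begin{enumerate}
\item the new state fits $\Gamma$;
\item the only owned literals that change are owned by $a'$;
\item no node of $S_\Gamma$ uses the new block of $a'$;
\item no leaf below $a'$ is exceptional for $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fewer than $6h=p$ nodes are active or in $S_\Gamma$, and each node uses at most one of
$B_{a,1},\ldots,B_{a,p}$. Choose a block $B=B_{a,i}$ that none of them uses.

By (I1), every bare fragment in $\Gamma$ has a non-pivot atom and is explained by a leaf or an
effective sentinel. By (G5), fewer than $h'$ leaves and effective sentinels explain them all.
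Call the leaves among these \emph{needed}. A fragment explained by a leaf has only inside
atoms, so no effective sentinel explains it, and therefore some needed leaf does.

Choose $j$ such that $a'=(a,\beta,i,j)$ satisfies the following:
\begin{itemize}
\item[(a)] no leaf below $a'$ is exceptional or needed;
\item[(b)] $X_{a'}$ does not meet $Q_\Gamma$;
\item[(c)] $X_{a'}$ contains no irregular atom of a block used by $a$.
\end{itemize}
By (G4), (S1) and (I3), these conditions exclude fewer than $2h'+h'+Kh'=J$ values of $j$.

Every node below $a'$ uses $B$, so none of them is in $S_\Gamma$. In particular none is marked,
and no switch of $a'$ is touched. By (S1), the locked atoms of $B$ lie in $Q_\Gamma$. By (S1),
(b) and Remark~\ref{rem:owner}, no atom owned by $a'$ is locked.

Now activate $a'$, set $\mathrm{sg}(B)=\beta_i$, give the value $\beta_i$ to every shared atom of
$B$ that is not locked, and make the literals owned by $a'$ true. Claims 2--4 are immediate. We
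check the first.
\begin{itemize}
\item[(I1)] No locked atom has changed. The node $a'$ is not marked, and $(a,\beta)$ is not touched
because it was pending. So no atom of a plain fragment has changed. A bare fragment explained by a
leaf is explained by a needed leaf. By (a) and Remark~\ref{rem:owner}, it has no atom owned by $a'$.
\item[(I2)] Nothing changes for the nodes that were active, since they do not use $B$. The signs of
$a'$ agree with $\mathrm{sg}$, because $a$ is active. A shared atom $y$ born at $a'$ has $y^{a'}$
true, by (b) if $y\in B$ and by (c) otherwise. The other atoms born at $a'$ are owned by it.
\item[(I3)] The irregular atoms of $B$ are now locked, so they lie in $Q_\Gamma$ and (S1) applies. In
other blocks they are unchanged.
\item[(I4)] The switch $(a,\beta)$ had no active child. The only switches that become pending are
those of $a'$, and they are not touched.\qedhere
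\end{itemize}
\end{proof}

\begin{definition}[The walk]
Start at $\Gamma_0=\phi_{c,q}$. Only the root is active, all bits $\mathrm{sg}(B)$ and all shared
atoms are $0$, and all owned literals are false. \emph{Step} $\tau$ leads from $\Gamma_\tau$ to a
premiss $\Gamma_{\tau+1}$, and ends by tidying the state for $\Gamma_{\tau+1}$.

For \textit{Weaken}, take the only premiss. For \textit{Or} on a clause $D$, choose one of the two
parts as follows.
\begin{itemize}
\item $D$ is a tagged subclause of a selected leaf clause. Choose the part without the tag if it
contains the negation of a false owned literal. Otherwise choose the part with the tag. If that part
is the tag alone, the walk \emph{fails} and stops.
\item $D$ is a tagged subclause of an unselected leaf clause. Choose the part without the tag if it
contains a sentinel literal of that leaf clause. Otherwise choose the part with the tag.
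\item $D$ is bare. Choose the part that contains the sentinel literal, or the negated false owned
literal, given by (I1).
\item $D$ is any other clause. Suppose first that $D$ contains an atom $\omega_{\sigma,a}$, or the
atom $z$ or $z'$ of a selected wire from $\omega_{\sigma,a}$, where $\sigma$ is the selected copy of a
pending switch. There is at most one such switch, and we apply Lemma~\ref{lem:activate} to it. Then,
in all cases, choose a part that has a true literal. In a middle clause, prefer a true literal among
$\non z,z'$ to $\non e$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:walk}
At the start of each step $\tau$, the state is tidy and fits $\Gamma_\tau$, and $W_{\Gamma_\tau}$
contains no pivot. The walk ends by failing.
\end{lemma}
\begin{proof}
The initial state is tidy and fits $\Gamma_0$, which has no fragments. For a step that does not fail,
we check that the state fits the chosen premiss; Lemma~\ref{lem:tidy} then applies. This is clear for
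\textit{Weaken}. For \textit{Or}, we follow the cases of the definition.
\begin{itemize}
\item Tagged or bare $D$. A chosen part without a tag satisfies (I1) by construction. A chosen tagged
part keeps all the sentinel literals of its leaf clause; a selected leaf clause has none. The tag of an
unselected leaf clause is true. So the chosen part is not forbidden, and it touches no switch.
\item Other $D$. We first check that $D$ has a true literal after the possible activation. For plain
fragments this is (I1). For selection and start clauses, guard clauses of wires, unselected wires and
choice clauses of unselected copies, it follows from the fixed values and from the root being active.
The choice clause of a selected copy is true because its switch is not pending. In a selected link wire,
$l,z,z',l'$ have the same value. In a selected fill wire, $z,z',l'$ have the same value, and $l$ implies
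$l'$ by (I2).

The chosen part has a true literal, and our preference in middle clauses ensures that it is not
forbidden. A switch that it touches is not pending, thanks to the activation.
\end{itemize}
All unit clauses of $\Gamma_\tau$ are true. For fragments this is (I1), and a unit clause of
$\phi_{c,q}$ can only be the tag of an unselected leaf clause. So $W_{\Gamma_\tau}$ contains no pivot,
and \textit{Close} does not apply to $\Gamma_\tau$. Since each step moves to an earlier sequent of $\Pi$,
the walk must fail.
\end{proof}

\subsection{Separation}

We use the following form of Bollob\'as's set-pair inequality.

\begin{lemma}[Frankl~\cite{Fra}]\label{lem:frankl}
Let $(H_\nu,S_\nu)_{1\le\nu\le N}$ be pairs of sets with $|H_\nu|\le a$ and $|S_\nu|\le b$. Assume that
$H_\nu\cap S_\nu=\emptyset$ for all $\nu$, and that $H_\nu\cap S_\mu\neq\emptyset$ whenever $\nu<\mu$.
Then $N\le\binom{a+b}{a}$.
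\end{lemma}

\begin{theorem}\label{th:main}
Let $\mathcal T$ be a consistent theory and $c\ge1$ an integer. For all sufficiently large $q$, the
propositional clause set $\phi_{c,q}$ has size at most $n^{15}$ and a resolution refutation of size at
most $n^{15}$, but every proof of it in \LKac\ has more than $n^c$ sequents. Hence \LKac\ does not
polynomially simulate resolution.
\end{theorem}
\begin{proof}
The upper bounds were proved in Section~1. Assume that $\Pi$ exists. By Lemma~\ref{lem:walk}, the walk
fails at some step $\tau^*$, on a tagged subclause $D_{\tau^*}$ of a selected clause $L(u,Z_u)$. Let
$a_0,\ldots,a_K=u$ be the path to $u$, and let $B_t$ be the new block of $a_t$.

\medskip\noindent\emph{The history of the clause.}
Define tagged clauses $D_\tau\in\Gamma_\tau$ backwards. Let $D_\tau=D_{\tau+1}$ if this clause is in
$\Gamma_\tau$. Otherwise $D_{\tau+1}$ is the part chosen at step $\tau$, and we let $D_\tau$ be the clause
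that was split. Writing $E_\tau=E(D_\tau)$, we have
\begin{equation}\label{eq:mono}
\emptyset=E_0\subseteq E_1\subseteq\cdots\subseteq E_{\tau^*}.
\end{equation}
This is where we use that clauses cannot be enlarged (Remark~\ref{rem:widen}).

An owned atom $y\in X_u\setminus E_\tau$ is split off from the tag at some step $\tau'$ with
$\tau\le\tau'\le\tau^*$. The walk chose the part with the tag there, so $y^u$ is true at the start of step
$\tau'$.

\medskip\noindent\emph{Finished levels.}
Call a level $t\geq1$ \emph{finished} at $\tau$ if $a_t$ is not activated at any step $\tau'\ge\tau$. We
claim that, for $\tau\le\tau^*$,
\begin{equation}\label{eq:window}
\text{among any $k$ levels finished at $\tau$, some $t$ has }|E_\tau\cap B_t|>m^{0.95}.
\end{equation}
At most $4h$ nodes are active or marked at the start of step $\tau$. Discard their levels, which leaves at
least $g+h$ levels. Let $t$ be one of these, and let $y\in X_u\setminus E_\tau$ be owned by $a_t$. The literal
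$y^u$ is true at the start of some step $\tau'\ge\tau$. Only an activation of $a_t$ can change it from false to
true, so it is already true at the start of step $\tau$. By Lemma~\ref{lem:tidy}, $y\in W_{\Gamma_\tau}$. Now
Lemma~\ref{lem:large} gives~\eqref{eq:window}.

Taking $\tau=0$ in~\eqref{eq:window} shows that all but fewer than $k$ of $a_1,\ldots,a_K$ are activated at
some step. Order the corresponding levels by the step of their last activation. These steps are distinct and
smaller than $\tau^*$. By the choice of $K$, we can form $N=\binom{4h}h+1$ consecutive groups of $k$ levels.

For the $\nu$-th group, let $\tau'_\nu$ be the step just after its last activation. By~\eqref{eq:window}, the
group contains a level $t_\nu$ with $|E_{\tau'_\nu}\cap B_{t_\nu}|>m^{0.95}$. Let $\tau_\nu$ be the last step
that activates $a_{t_\nu}$, and put $S_\nu=S_{\Gamma_{\tau_\nu}}$. Note that $\tau'_\nu\le\tau_\mu$ whenever
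$\nu<\mu$.

\medskip\noindent\emph{The masks that can cover a deletion.}
Fix $\nu$, and work in the context $(\Gamma_{\tau'_\nu},E_{\tau'_\nu})$. Start with $H_\nu=\emptyset$ and
$U_\nu=(E_{\tau'_\nu}\cap B_{t_\nu})^\circ$. While some node $w\notin H_\nu$ is heavy for $U_\nu$, add it to
$H_\nu$ and replace $U_\nu$ by $U_\nu\cap X_w$. Each round divides $|U_\nu|$ by at most $2M$. So by (G1) the
process stops with
\[|H_\nu|<h\qquad\text{and}\qquad|U_\nu|=\Omega(m^{0.95}).\]
Every node of $H_\nu$ uses the block $B_{t_\nu}$. The sets $X_w$ with $w\notin H_\nu$ together cover less than
half of $U_\nu$.

\medskip\noindent\emph{The set pairs.}
By claim~3 of Lemma~\ref{lem:activate}, no node of $S_\nu$ uses $B_{t_\nu}$. Hence $H_\nu\cap S_\nu=\emptyset$.

Let $\nu<\mu$. By claim~4 of the same lemma, $u$ is not exceptional for $\Gamma_{\tau_\mu}$.
By~\eqref{eq:mono}, we have $U_\nu\subseteq E_{\tau_\mu}\subseteq E_{\Gamma_{\tau_\mu}}(u,Z_u)$. So (S2) gives
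\[|U_\nu\setminus X_{S_\mu}|\le3m^{0.9}<|U_\nu|/2,\]
and therefore $H_\nu\cap S_\mu\neq\emptyset$.

Lemma~\ref{lem:frankl}, with $a=h$ and $b=3h$, now gives $N\le\binom{4h}h$. This is a contradiction, so $\Pi$
does not exist. The exponent $15$ does not depend on $c$, which gives the last assertion.
\end{proof}

\begin{corollary}
Let $\mathcal T$ be a consistent theory, and allow propositional atoms in the input. For each of the following
objects, no polynomial in its size and the size of its input clause set bounds the size of the smallest proof of
that set in \LKac:
\begin{enumerate}
\item a proof in \LKac\ extended with analytic cuts on literals;
\item a run of \DPLLTh\ that ends in \textsf{UNSAT} and uses backjumping, restarts and the learning of asserting
clauses obtained by conflict analysis.
\end{enumerate}
The same holds with cut-free \LKp\ as the target, even with shared sub-proofs, and for every bracketing of the
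encoded clauses and every polarisation of their literals.
\end{corollary}
\begin{proof}
For the first item, replace each record $\rho$ of a resolution refutation of $\phi$ by the sequent $\phi,\rho$. A
question becomes an analytic cut. A falsified clause is split into its literals, and each branch is closed. For
the second item, clause learning with restarts and any asserting learning scheme polynomially simulates
resolution, given suitable decisions~\cite{PD}. Theorem~\ref{th:main} and Remark~\ref{rem:contains} complete the
proof.
\end{proof}

\begin{remark}
Letting $c$ grow slowly gives a single family of clause sets with polynomial-size resolution refutations and only
superpolynomial proofs in \LKac. We have not tried to estimate the rate of growth, and we do not claim that it
matches the quasi-polynomial upper bound of~\cite{Arai98}.
\end{remark}

\end{document}
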